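# Limits of Restricted Bayes Optimal Classification with Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted Bayes optimal classifier is obtained by fitting a joint distribution and then choosing, from a small class, the classifier that errs least under the fit. We study whether this removes the statistical cost of a large model when the model is a discrete Bayesian network with a known, correct graph, fitted without reference to the class. We construct a graph on $d$ binary features, with in-degree two, for which *every* such fitting method has worst-case expected excess error $\Omega(\min\{1,d/n\})$ on $n$ examples, even if the class consists of two hyperplanes. We prove a matching upper bound for maximum likelihood, and so determine the optimal rate on this graph for every VC dimension. For a fixed graph and features with $m$ values, we show that maximum likelihood has a guarantee independent of $m$ exactly when the graph is decomposable. On any other graph, no fitting method that uses the observed class frequencies has such a guarantee.

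## Introduction

We establish limits on the *restricted Bayes optimal classifiers* of Tong and Koller (2000). Their method estimates the joint distribution of features and label, and then minimizes the estimated probability of error over a restricted class $\mathcal H$. For Parzen windows of vanishing width and separable data, they showed that the resulting hyperplane approaches the maximal margin.

Tong and Koller took this as evidence for a general principle: a simple class can keep the variance low even when the density is very complex. They proposed to carry the method over to expressive models that encode prior knowledge. The natural strengthening of their result would be a guarantee that depends on $\mathcal H$ alone, at least when the model is correct.

We test this strengthening on Bayesian networks, and find that it fails however the network is fitted, as long as the fit does not depend on $\mathcal H$. Comparing training errors chooses between two hyperplanes, to within $\varepsilon$, from $O(1/\varepsilon^2)$ examples. Making the same choice through a fitted network with $O(d)$ parameters can require $\Omega(d/\varepsilon)$ examples. At a small fixed accuracy, this is the order needed to learn the entire distribution.

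Earlier bounds for Bayesian networks largely concern learning the entire distribution (Friedman & Yakhini 1996; Dasgupta 1997). For $d$ variables with $m$ values and in-degree $q$, Bhattacharyya *et al.* (2020) reach total variation error $\varepsilon$ with $\tilde O(dm^{q+1}/\varepsilon^2)$ examples. Such bounds take no advantage of a small $\mathcal H$. Closest to our setting, Teshima and Sugiyama (2021) minimize risk under a kernel-estimated network and prove an upper bound under smoothness assumptions.

On the negative side, Bickel and Ritov (2003) showed that a rate-optimal nonparametric density estimator cannot also be efficient for all bounded expectations. Odunlami, Riedlinger, and Gottschalk (2026) show that a classifier from a rich class can succeed on synthetic data and fail on real data, provided that the two can be told apart. Our lower bounds assume neither that the fit is a good density estimate nor that it is a poor one.

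The first part of the paper proves the lower bound for two hyperplanes. The second proves an upper bound for maximum likelihood on every graph, which shows that the lower bound is tight. The third identifies the graphs on which restriction removes the cost of the model.

## General Framework

Each of the $d$ features $x_j$ takes values in a finite set $S_j\subset\mathbb R$, and the label $C$ is $C_0$ or $C_1$. Let $G$ be a directed acyclic graph on the features, numbered so that parents precede children. The model $\mathcal M(G)$ consists of all distributions

$$P(\mathbf x,C_i)=P(C_i)\prod_{j=1}^d p_i(x_j\mid \mathbf x_{pa(j)}).$$

Each value of the label and of the parents of $j$ specifies one *row* of the table of $j$. The training set $\mathcal D$ consists of $n$ independent records from some $P\in\mathcal M(G)$. We write $\mathit{error}(h:P)=P(h(\mathbf x)\ne C)$.

**Definition 1** *A* fitting rule *is a possibly randomized map from $\mathcal D$ to a distribution $\hat P\in\mathcal M(G)$. Given a class $\mathcal H$, let $\hat h$ minimize $\mathit{error}(h:\hat P)$ over $\mathcal H$. The* excess error *of the rule on $(P,\mathcal H)$ is*

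$$E\big[\mathit{error}(\hat h:P)\big]-\min_{h\in\mathcal H}\mathit{error}(h:P).$$

Ties are resolved against the rule. Resolving them by a fair coin would change our lower bounds by at most a factor of two.

A rule may know $G$ and $n$ and use unlimited computation. It must stay in the model, and it does not see $\mathcal H$, even for cross-validation. Both conditions are needed for a lower bound. If $\mathcal H$ has VC dimension $V$, the empirical distribution gives excess error $O(\sqrt{V/n})$. So does the member of $\mathcal M(G)$ whose errors on $\mathcal H$ are uniformly closest to the training errors.

For a set $E$ of feature vectors, let $h_E$ predict $C_1$ exactly on $E$, and define the signed measures

$$\mu(E)=P(E,C_1)-P(E,C_0),\qquad \nu(E)=\hat P(E,C_1)-\hat P(E,C_0).$$

**Lemma 2** *Suppose that $\mu(E)-\mu(E')\ge\Delta>0$ and that the excess error on $(P,\{h_E,h_{E'}\})$ is at most $\varepsilon$. Then $\nu(E)>\nu(E')$ except with probability at most $\varepsilon/\Delta$.*

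*Proof.* We have $\mathit{error}(h_E:P)=P(C_1)-\mu(E)$, and likewise for $\hat P$ and $\nu$. Whenever $\nu(E)\le\nu(E')$, the classifier $h_{E'}$ is chosen, at a cost of at least $\Delta$. ∎

## Binary Features and Two Hyperplanes

Our main lower bound is the following.

**Theorem 3** *There are absolute constants $c>0$ and $d_0$ such that, for each $d\ge d_0$, some graph $G_d$ on $d$ binary features, with in-degree at most two, has this property. For every $n\ge1$ and every fitting rule, there are a distribution $P\in\mathcal M(G_d)$ with equally likely labels and a class of two hyperplane classifiers on which the excess error is at least $c\min\{1,d/n\}$.*

The network looks up a random address in a secret table. Hyperplanes can check both that the lookup is performed correctly and that the coins producing the address are roughly fair. A fit that passes these checks must generate addresses absent from the training set, and must then guess their contents.

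There is one complication. Decisions depend only on $\nu$, up to scale, so a rule could try to make the mistakes in its two class-conditional densities cancel. Three additional features will prevent this.

### The network

Let $N=2^\ell$ be the largest power of two with $4N\le d$, and let $L=16\ell$. Fix an $\ell\times L$ matrix $\Gamma$ over $\mathbb F_2$ in which every nonempty sum of rows has at least $L/4$ ones. Such a matrix exists, since by Hoeffding's inequality a random one fails with probability at most $2^\ell e^{-L/8}<1$. The use of a code to extract randomness goes back to Chor *et al.* (1985).

The graph has the following nodes. We describe each together with its true behavior, which depends on a secret $s\in\{0,1\}^N$.

- **Switch.** A root $t$ equals 1 with probability $\eta=\min\{1,N/(200n)\}$.
- **Flags.** Three isolated nodes $f=(f_1,f_2,f_3)$ all equal $i$ in class $C_i$.
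- **Coins.** The roots $z=(z_1,\dots,z_L)$ are fair bits.
- **Address.** Each bit of $a=\Gamma z$ is computed by its own chain of half adders. A half adder consists of two nodes, $x_{\rm sum}=x\oplus x'$ and $x_{\rm carry}=xx'$, with the same two parents $x,x'$.
- **Decoder.** There is a node $y_u$ for each binary string $u$ of length at most $\ell$, with $y_\emptyset=t$. The node $y_{ub}$ has parents $y_u$ and $a_{|u|+1}$. It equals 1 exactly when $y_u=1$ and $a_{|u|+1}=b$.
- **Outputs.** For each $u$ of length $\ell$, a child of $y_u$ takes the value $o_u=s_uy_u$.

This uses at most $3N+2\ell L+L+4\le 4N$ nodes when $d$ is large. The remaining nodes are isolated and equal to zero. With equally likely labels, we obtain a distribution $P_s\in\mathcal M(G_d)$.

Every true record with $t=1$ satisfies the linear equations

$$x+x'=x_{\rm sum}+2x_{\rm carry},\qquad y_{u0}+y_{u1}=y_u,\qquad \sum_{|u|=i-1}y_{u1}=a_i,\qquad o_u=s_uy_u,$$

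taken over all adders and all applicable $u$ and $i$. Conversely, consider a binary vector with $t=1$ that satisfies them. The first family gives $a=\Gamma z$. The second makes the active decoder nodes a single path, and the third makes that path spell $a$. The fourth then gives $o_{\Gamma z}=s_{\Gamma z}$.

Write the equations as $\lambda_i(\mathbf x)=0$. Each $\lambda_i$ takes integer values in $[-N,N]$ on the cube. Hence the single affine function

$$\Lambda_s=\sum_i(2N+1)^i\lambda_i$$

vanishes at a binary vector exactly when all the equations hold.

Call a subset of the cube a *halfspace* if a hyperplane cuts it off. Subcubes and the empty set are halfspaces. So is the intersection of a halfspace with a subcube, as one sees by adding a large penalty for each violated coordinate.

### Proof of Theorem 3

Let $\varepsilon$ be the largest excess error of the rule over all $P_s$ and all pairs of hyperplanes. Put $K=2^{10}$ and $\delta=1/K$. We fix $s$ until the last step.

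Let $w_i=\hat P(t=1,C_i)$, and let $Q_i$ be the fitted network of class $C_i$ with the root $t$ clamped to 1. On subsets of $\{t=1\}$ we have $\nu=w_1Q_1-w_0Q_0$. Whatever the fitted tables are, the coins are independent under $Q_i$, and the flags are independent of each other and of all other features.

**Step 1: halfspaces with $\mu=0$ have small $\nu$.** For $\phi\in\{0,1\}^3$, let $T_\phi=\{t=1,f=\phi\}$. Divide each of $T_{111}$ and $T_{000}$ into $K$ subcubes according to $z_1,\dots,z_{10}$. These pieces have $\mu$-measure $\eta/(2K)$ and $-\eta/(2K)$, respectively.

If $E$ is a halfspace with $\mu(E)=0$, compare it with all $2K$ pieces using Lemma 2, and average. Except with probability $4K^2\varepsilon/\eta$,

$$\delta\,\nu(T_{000})<\nu(E)<\delta\,\nu(T_{111}).\tag{1}$$

We apply this to ten halfspaces: the empty set, $\{t=1\}$, the six other sets $T_\phi$, and the two sets $T_{111}\cap\{\Lambda_s>0\}$ and $T_{111}\cap\{\Lambda_s<0\}$. Suppose that (1) holds for all ten.

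The empty set gives $\nu(T_{000})<0<\nu(T_{111})$. Rescale $\nu,w_0,w_1$ by a common positive factor so that the larger of these two absolute values is 1. All ten sets then have $|\nu|\le\delta$. Writing $F(\phi)=\nu(T_\phi)$ and using $|\sum_\phi F(\phi)|\le\delta$, we obtain

$$F(111),\,-F(000)\in[1-7\delta,1],\qquad |F(\phi)|\le\delta\ \text{ for all other }\phi.\tag{2}$$

**Step 2: the two classes cannot cancel.** Let $\alpha=w_1Q_1(T_{111})$ and $\beta=w_0Q_0(T_{111})$. We claim that

$$\alpha\ge\tfrac12,\qquad \beta\le\alpha/15.\tag{3}$$

This is a quantitative instance of the uniqueness of three-way decompositions (Kruskal 1977), and we prove it directly. The first inequality follows from $\alpha\ge F(111)$.

Let $M_i$ be $w_i$ times the $2\times2$ table of the law of $(f_1,f_2)$ under $Q_i$. It has rank at most one. Put $p=Q_1(f_3=1)$ and $q=Q_0(f_3=1)$. The slices of $F$ at $f_3=1$ and $f_3=0$ are

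$$F_1=pM_1-qM_0,\qquad F_0=(1-p)M_1-(1-q)M_0.$$

Since $\det M_1=\det M_0=0$, expanding the determinants gives

$$\det F_1=pq\det(F_0+F_1),\qquad \det F_0=(1-p)(1-q)\det(F_0+F_1).$$

By (2), $|\det F_0|$ and $|\det F_1|$ are at most $2\delta$, whereas $|\det(F_0+F_1)|\ge(1-8\delta)^2-4\delta^2\ge\frac12$. Thus $pq$ and $(1-p)(1-q)$ are both at most $4\delta=1/256$.

Summing the entries of each slice gives $pw_1>qw_0$ and $(1-q)w_0>(1-p)w_1$. Multiplying these inequalities shows that $p>q$. Therefore $q\le1/16$ and $p\ge15/16$.

Finally, $F(110)\ge-\delta$ and $M_1(1,1)\ge\alpha\ge\frac12$, so

$$\tfrac{15}{16}M_0(1,1)\le\big(\tfrac1{16}+2\delta\big)M_1(1,1).$$

In particular $M_0(1,1)\le M_1(1,1)$. Hence $\beta/\alpha\le q/p\le1/15$, which proves (3).

**Step 3: the fitted lookup is usually correct.** For an event $B$ that does not involve the flags,

$$\nu(T_{111}\cap B)=\alpha Q_1(B)-\beta Q_0(B).\tag{4}$$

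For $B=\{\Lambda_s\ne0\}$ the left side is at most $2\delta$, by Step 1. By (3), $Q_1(B)\le4\delta+1/15<0.1$. Consequently

$$Q_1(o_{\Gamma z}=s_{\Gamma z})\ge0.9.\tag{5}$$

**Step 4: the fitted address is spread out.** Call coin $j$ *good* if $\nu(T_{111}\cap\{z_j=b\})>\nu(T_{111})/4$ for both values of $b$. Compare these two sets with the four subcubes of $T_{111}$ determined by $(z_1,z_2)$. Each of the eight comparisons has gap $\eta/8$, so the coin is good except with probability $64\varepsilon/\eta$. By Markov's inequality, at most $L/8$ coins are bad, except with probability $512\varepsilon/\eta$.

Suppose that this event also holds. By (3) and (4), a good coin takes each value with $Q_1$-probability at least $(\alpha-\beta)/(4\alpha)>1/5$. Every nonempty sum of rows of $\Gamma$ involves at least $L/8=2\ell$ good coins. By independence, every nonzero $v\in\mathbb F_2^\ell$ satisfies

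$$\big|E_{Q_1}(-1)^{v\cdot\Gamma z}\big|\le(3/5)^{2\ell}\le1/N.$$

Fourier inversion now gives

$$Q_1(\Gamma z=u)\le2/N\quad\text{for every }u.\tag{6}$$

**Step 5: the secret cannot be guessed.** Let $O$ be the set of addresses of training records with $t=1$. Since $E|O|\le\eta n\le N/200$, we have $|O|\le N/20$ with probability at least $0.9$. Put $\kappa=40K^2+512$. By (5) and (6), for every $s$ the variable

$$Y=Q_1\big(\Gamma z\notin O,\ o_{\Gamma z}=s_{\Gamma z}\big)$$

is at least $0.8$ with probability at least $0.9-\kappa\varepsilon/\eta$.

Now draw $s$ uniformly. Given the data and the rule's random choices, the bits $s_u$ with $u\notin O$ are still fair. Hence $E[Y]\le1/2$. It follows that $0.8(0.9-\kappa\varepsilon/\eta)\le1/2$, and so $\varepsilon\ge\eta/(4\kappa)$. Since $N>d/8$, the theorem follows. ∎

## Maximum Likelihood Networks

The maximum likelihood rule uses observed frequencies for the class prior and for every row that occurs in the data. We allow the remaining rows to be filled arbitrarily. The bounds in this section hold for the worst filling.

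**Definition 4** *A feature is* covered *if it has no parents, or if one of its parents is a child of all its other parents. Let*

$$r(G)=\sum_{j\text{ not covered}}\ \prod_{i\in pa(j)}|S_i|,\qquad k(G)=\sum_j|S_j|\prod_{i\in pa(j)}|S_i|.$$

Thus $k(G)$ counts all table entries for one label, while $r(G)$ counts only the rows of uncovered features.

A graph is *decomposable* if the parents of every node are pairwise adjacent. This holds exactly when $r(G)=0$. In one direction, the last of a set of pairwise adjacent parents is a child of the others. In the other, $pa(j)\subseteq\{i\}\cup pa(i)$ for a parent $i$, and this set is a clique by induction.

**Theorem 5** *There is an absolute constant $c$ such that, for every $G$, every $P\in\mathcal M(G)$ and every class of VC dimension $V\ge1$, maximum likelihood has excess error at most*

$$c\left(\sqrt{\frac{\min\{V,k(G)\}}{n}}+\frac{r(G)}{n}\right).$$

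*Moreover, its expected total variation distance from $P$ is at most $c\sqrt{k(G)/n}$.*

For decomposable models, the maximum likelihood estimate is known to be the conditional expectation of the empirical distribution given the sufficient statistics (Lauritzen 1996; Mano 2025). The bound $O(\sqrt{V/n})$ then follows from Jensen's inequality. The new point is that on every graph, the estimate is within $O(r(G)/n)$, on average, of the conditional expectation of *some* empirical distribution.

We build the required sample from pieces of the real records, using each piece at most once. Fonteneau *et al.* (2010) use a similar device to assemble artificial trajectories in reinforcement learning.

**Lemma 6** *Let $P\in\mathcal M(G)$, $n\ge2$ and $n'=\lfloor n/2\rfloor$. Let $\hat P$ be a maximum likelihood fit, and let $P_{n'}$ be the empirical distribution of $n'$ independent draws from $P$. For every family $\mathcal A$ of events,*

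$$E\sup_{A\in\mathcal A}|\hat P(A)-P(A)|\le E\sup_{A\in\mathcal A}|P_{n'}(A)-P(A)|+\frac{3r(G)}{n'}.$$

*Proof.* Treat the label as node 0, a parent of every feature. We construct $n'$ artificial records, one node at a time. All are initially *alive*.

At node $j$, consider each row separately. Among the real records and the living artificial records whose parent values select this row, choose a uniformly random matching of maximum size between the two groups. A matched artificial record copies its partner's value at $j$. An unmatched one dies. Every dead record, including one that has just died, draws its value afresh from the true table.

*The artificial records are independent draws from $P$.* Condition on all values before node $j$ and on all matchings up to and including node $j$. These depend only on earlier real values and auxiliary randomness. The real values at $j$ therefore remain independent, with their true conditional laws. Each artificial record receives either a distinct one of these values, from the correct row, or a fresh draw. Induction on $j$ proves the claim. We take $P_{n'}$ to be their empirical distribution.

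*The survivors are dominated by $\hat P$.* Now condition on all of $\mathcal D$ and on the construction before node $j$. If a row contains $R>0$ real records, a living artificial record in that row is matched to any given one with probability at most $1/R$. It therefore survives with a given value with probability at most that value's fitted probability. If $R=0$, it dies.

Multiplying over nodes, and conditioning only on $\mathcal D$, a record survives and equals $(\mathbf x,C)$ with probability at most $\hat P(\mathbf x,C)$. Average these survival measures over the $n'$ records. The result lies below both $\hat P$ and $\bar P=E[P_{n'}\mid\mathcal D]$, so

$$d_{TV}(\hat P,\bar P)\le E[\#\mathit{dead}\mid\mathcal D]/n'.\tag{7}$$

*Few records die.* None dies at node 0, since $n'\le n$. If $j$ is covered, there is an earlier node $i$, possibly 0, such that every parent of $j$ is $i$ or a parent of $i$. The living records were matched at $i$ to distinct real records that agree with them on all these nodes. Each row of $j$ thus has enough real records, and none dies.

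The uncovered features have $2r(G)$ rows in total. A row of probability zero causes no deaths. For a row of probability $\rho>0$, let $R$ and $R'$ count the real and artificial records in it. They are binomial with parameters $(n,\rho)$ and $(n',\rho)$, and they may be dependent. The number of deaths is at most

$$(R'-R)_+\le\big(R'-n'\rho-\tfrac{n\rho}4\big)_++\big(n\rho-R-\tfrac{n\rho}4\big)_+.$$

Since $(x-a)_+\le x^2/(4a)$ for $a>0$, its expectation is at most $(\operatorname{Var}R'+\operatorname{Var}R)/(n\rho)\le3/2$. Hence $E[\#\mathit{dead}]\le3r(G)$.

Jensen's inequality gives $E\sup_A|\bar P(A)-P(A)|\le E\sup_A|P_{n'}(A)-P(A)|$. Together with (7), this proves the lemma. ∎

*Proof of Theorem 5.* We may assume $n\ge2$. We use the standard bound $E\sup_{A\in\mathcal A}|P_{n'}(A)-P(A)|=O(\sqrt{V/n'})$ for families of VC dimension at most $V$ (Devroye & Lugosi 2001). Apply Lemma 6 to the events $\{h(\mathbf x)\ne C\}$, $h\in\mathcal H$. The excess error is at most twice their expected uniform deviation, which is $O(\sqrt{V/n}+r(G)/n)$.

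Next apply the lemma to the events $\{P'>P\}$, for $P'\in\mathcal M(G)$. The uniform deviation of $\hat P$ over these events is $d_{TV}(\hat P,P)$. Log-probabilities are linear in the indicators of the $2k(G)+2$ table entries (compare Janzing & Herrmann 2003), so this family has VC dimension at most $2k(G)+2$. To handle zero entries, replace those of $P$ by $\theta$ and those of $P'$ by $\theta^{d+2}$. For small $\theta$ the event is unchanged.

Since $r(G)\le k(G)$ and $d_{TV}\le1$, we get $E\,d_{TV}(\hat P,P)=O(\sqrt{k(G)/n})$. The excess error on any class is at most twice this quantity. ∎

### The optimal rate

**Corollary 7** *Let $d\ge d_0$ and $n,V\ge1$. The smallest worst-case excess error of a fitting rule, over $P\in\mathcal M(G_d)$ and classes of VC dimension at most $V$, is*

$$\Theta\left(\min\left\{1,\ \sqrt{\frac{\min\{V,d\}}{n}}+\frac dn\right\}\right).$$

*Maximum likelihood attains this rate, and the lower bound uses only classes of hyperplanes.*

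*Proof.* We have $r(G_d)\le k(G_d)\le8d$, so Theorem 5 gives the upper bound. Theorem 3 gives the term $d/n$ in the lower bound. The other term follows from the standard argument of Assouad (1983).

Let $J$ be the largest power of two not exceeding $\min\{V,N\}$. Take equally likely labels, $t=1$, and all flags and coins zero. Let the address nodes ignore their parents and be uniform on a subcube of $J$ addresses. Keep the decoder as before. Given $\sigma\in\{\pm1\}^J$, let the output $o_u$ at the selected address equal the label's index with probability $\frac12+\gamma\sigma_u$, where $\gamma=\frac18\min\{1,\sqrt{J/n}\}$. All other outputs are zero.

Let $\mathcal H$ consist of the $2^J$ hyperplanes that predict $C_1$ when $\sum_u\sigma'_u(2o_u-y_u)>0$, for $\sigma'\in\{\pm1\}^J$. Its VC dimension is at most $J$, and each sign $\sigma'_u\ne\sigma_u$ costs $2\gamma/J$.

Changing one sign of $\sigma$ changes the law of $\mathcal D$ by Kullback–Leibler divergence at most $16n\gamma^2/J\le1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$. For uniform $\sigma$, each sign is therefore chosen wrongly with probability at least $1/4$. The excess error is at least $\gamma/2$ for some $\sigma$. ∎

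For small $\varepsilon$, the sample size needed on $G_d$ is thus of order $\min\{V,d\}/\varepsilon^2+d/\varepsilon$. Restriction can reduce the cost of the model from $d/\varepsilon^2$ to $d/\varepsilon$, and no further.

## General Graphs

We now fix an arbitrary graph and let every feature take values in $\{0,\dots,m-1\}$. If the values are histogram bins, then increasing $m$ plays the role of narrowing the Parzen window.

Suppose that $G$ is not decomposable. Let $\mathit{fan}(G)$ be the largest in-degree of an uncovered node. Let $\mathit{split}(G)$ be the largest size of a set of parents of one node that can be divided into two nonempty parts with no edge between them. Both numbers are at least two. They are equal if $G$ has no three pairwise adjacent nodes.

**Theorem 8** *Let $G$ be a graph that is not decomposable. In each case below, for all sufficiently large $m$, there are $P\in\mathcal M(G)$ and a class of two classifiers on which the excess error is at least $c$.*

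*(a) The fitting rule is any rule whose class prior is the observed class frequency, and $n\le m^b$ for a fixed $b<\mathit{split}(G)$. Here $c>0$ depends only on $G$ and $b$.*

*(b) The fitting rule is maximum likelihood, with any rule for filling empty rows, and $n=\lfloor m^{\mathit{fan}(G)}/100\rfloor$. Here $c>0$ is absolute.*

The classifiers in this theorem need not be hyperplanes. The obstacle is that the fit must combine the values of unconnected parents freely. Most of the resulting combinations have never been observed.

*Proof.* Choose a node $j$ and a set $U$ of its parents attaining $\mathit{split}(G)$ in case (a). In case (b), choose an uncovered node $j$ attaining $\mathit{fan}(G)$ and let $U=pa(j)$. Let $\tau$ be a positive multiple of 10, to be fixed below. Put $K=88\tau$, $\delta=1/K$ and $m'=K\lfloor m/K\rfloor$.

Given a secret function $s:\{0,\dots,m'-1\}^U\to\{0,1\}$, let $p_s$ make $\mathbf x_U$ uniform on this grid, set $x_j=s(\mathbf x_U)$, and set all other features to zero. Let $\Sigma$ be its support. Class $C_1$ has prior $1-\delta$ and density $p_s$. Class $C_0$ is concentrated at the zero vector. Let $\varepsilon$ be the largest excess error over all $s$ and all pairs of classifiers.

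Write $Q$ for the fitted density of $C_1$ and $\hat\pi$ for the observed frequency of $C_0$. By Markov's inequality, $\hat\pi\le20\delta$ with probability at least $0.95$. For every $E$,

$$p_s(E)-2\delta\le\mu(E)\le p_s(E),\qquad Q(E)\le\nu(E)+2\hat\pi.$$

The residue modulo $K$ of any one feature in $U$ divides the space into $K$ *cells*, each of $p_s$-measure $\delta$. Group the cells of one such feature into $K/4$ blocks of four. Each block has $\mu\ge2\delta$.

If $p_s(E)\le\delta$, Lemma 2 shows that $\nu(E)$ is below the $\nu$-measure of every block, except with probability $K^2\varepsilon$. The measures of the blocks sum to at most 1, so then $\nu(E)\le4\delta$. When also $\hat\pi\le20\delta$, we obtain

$$Q(E)\le44\delta\le0.1.\tag{8}$$

Apply this to the complement of $\Sigma$ and to all cells of two features of $U$. In case (a), take one feature from each part. All these instances of (8) hold with probability at least $0.95-3K^3\varepsilon$.

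Let $O$ be the set of values of $\mathbf x_U$ observed in class $C_1$. We claim that for large $m$, outside a further event of probability $0.05$,

$$Q(\Sigma\cap\{\mathbf x_U\in O\})\le0.1.\tag{9}$$

Given the claim, $Q(\Sigma\cap\{\mathbf x_U\notin O\})\ge0.8$ with probability at least $0.9-3K^3\varepsilon$. For uniform $s$, its expectation is at most $1/2$, as in Step 5 above. Hence $\varepsilon\ge1/(12K^3)$. It remains to prove (9).

For $A\subseteq U$, let $q_A$ be the product of the fitted $C_1$ tables of the nodes in $A$, with all parents outside $A$ set to zero. This is a probability distribution on the values of $\mathbf x_A$.

*Case (a).* Let $A$ and $B$ be the two parts of $U$. No edge joins them, and $j$ is not a parent of any of their nodes. Since all other table entries are at most 1,

$$Q(\mathbf x)\le q_A(\mathbf x_A)\,q_B(\mathbf x_B)\qquad(\mathbf x\in\Sigma).$$

Each event $\{\mathbf x_A=a\}$ lies inside a cell. By (8),

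$$1-q_A(a)\ge Q(\Sigma\cap\{\mathbf x_A\ne a\})\ge1-88\delta.$$

Thus all atoms of $q_A$, and likewise of $q_B$, are at most $1/\tau$. Such a distribution is a mixture of uniform distributions on $\tau$-element sets. The left side of (9) is therefore at most the largest fraction of a $\tau\times\tau$ product set that lies in $O$.

There are at most $m^{\tau|U|}$ such product sets. Any $e$ specified points all lie in $O$ with probability at most $(n/m'^{|U|})^e$. The probability that some product set has at least a tenth of its points in $O$ is thus at most

$$m^{\tau|U|}\,2^{\tau^2}\big(m^b/m'^{|U|}\big)^{\tau^2/10}.$$

Fix $\tau>10|U|/(|U|-b)$. This bound then tends to zero as $m\to\infty$, which proves (9).

*Case (b).* Take $\tau=10$. On $\Sigma$ we have $Q(\mathbf x)\le q_U(\mathbf x_U)$. The parents outside $U$ of nodes in $U$ are zero in every record. Hence $q_U$ is the $C_1$ density of a maximum likelihood fit for the induced graph $G[U]$.

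Because $j$ is uncovered, each node of $G[U]$ has at most $|U|-2$ parents. Thus $k(G[U])\le|U|m^{|U|-1}=o(n)$. By Theorem 5, the total variation distance between $q_U$ and the uniform distribution on the grid tends to zero in probability. The uniform measure of $O$ is at most $n/m'^{|U|}=0.01+o(1)$, and (9) follows. ∎

Combining Theorems 5 and 8 gives a characterization.

**Corollary 9** *For a fixed graph $G$, these two conditions are equivalent:*

- *$G$ is decomposable.*
- *There are fitting rules, using the observed class frequencies, whose worst-case excess error over $P\in\mathcal M(G)$ and pairs of classifiers tends to zero as $n\to\infty$, uniformly in $m$.*

The same theorems show that on every other fixed graph, maximum likelihood has sample complexity $\Theta(m^{\mathit{fan}(G)})$ for pairs of classifiers, at any sufficiently small fixed accuracy.

For example, the complete graph on three features needs only $O(V/\varepsilon^2)$ records, for every $m$. Now suppose we know that the first two features are independent given the label, and delete the edge between them. The model is smaller and still correct. Yet maximum likelihood now needs order $m^2$ records, in the worst case, to choose between two classifiers.

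## Conclusions and future work

We have shown how far the principle proposed by Tong and Koller extends to correctly specified discrete Bayesian networks. It holds for every decomposable graph, however many parameters the graph has. It can fail for every fitting rule on a sparse graph with binary features, where restriction reduces the cost of the model only from $d/\varepsilon^2$ to $d/\varepsilon$. To do better there, one must leave the model or let the fit depend on the class of classifiers.

Our lower bounds are worst-case statements, and the hard pair of classifiers depends on the true distribution. They do not show that typical applications behave this way.

Two questions remain open. When $\mathit{split}(G)<\mathit{fan}(G)$, we do not know the best exponent of $m$ that a fitting rule can achieve. Also, Theorem 8(a) assumes the observed class frequencies, whereas Theorem 3 allows any prior. We do not know the full list of graphs on which a deliberately distorted prior could remove the dependence on $m$.

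## References

Assouad, P. 1983. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I* 296.

Bhattacharyya, A.; Gayen, S.; Meel, K. S.; and Vinodchandran, N. V. 2020. Efficient distance approximation for structured high-dimensional distributions via learning. arXiv:2002.05378.

Bickel, P. J., and Ritov, Y. 2003. Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.

Chor, B.; Goldreich, O.; Håstad, J.; Friedman, J.; Rudich, S.; and Smolensky, R. 1985. The bit extraction problem or $t$-resilient functions. In *Proc. FOCS*.

Dasgupta, S. 1997. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning* 29.

Devroye, L., and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.

Fonteneau, R.; Murphy, S.; Wehenkel, L.; and Ernst, D. 2010. Model-free Monte Carlo-like policy evaluation. In *Proc. AISTATS*.

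Friedman, N., and Yakhini, Z. 1996. On the sample complexity of learning Bayesian networks. In *Proc. UAI*.

Janzing, D., and Herrmann, D. 2003. Reliable and efficient inference of Bayesian networks from sparse data by statistical learning theory. arXiv:cs/0309015.

Kruskal, J. B. 1977. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18.

Lauritzen, S. L. 1996. *Graphical Models*. Oxford University Press.

Mano, S. 2025. Direct sampling from conditional distributions by sequential maximum likelihood estimations. arXiv:2502.00812.

Odunlami, L.; Riedlinger, T.; and Gottschalk, H. 2026. When does training on synthetic data provably work? arXiv:2610.28036.

Teshima, T., and Sugiyama, M. 2021. Incorporating causal graphical prior knowledge into predictive modeling via simple data augmentation. arXiv:2103.00136.

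Tong, S., and Koller, D. 2000. Restricted Bayes optimal classifiers. In *Proc. AAAI*.
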